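# Sharp Thresholds for Community Detection with Exchangeable Nodes and Dependent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $M$ independent networks on $N$ nodes that share $K$ communities. We assume that nodes in a community are exchangeable and that the law of a network is fixed and consistent under adding nodes. The networks may be thinned to any degree scale $d\to\infty$. Edges may otherwise depend on one another in any way, within and between communities, and their means need not carry any signal. We attach two explicit information numbers $C$ and $D$ to such a law. As $M,N\to\infty$, exact recovery has a sharp threshold at $MC=\log N$ if $0<C<\infty$, and at $MdD=\log N$ if $D>0$ and a compactness condition holds. The lower bounds apply to an oracle that knows the law. One polynomial-time algorithm, given neither the law nor $K$, attains both thresholds and the optimal error exponents below them. For the remaining identifiable laws it succeeds with $\varepsilon\log N$ networks for every $\varepsilon>0$, and we show that no estimator can match the oracle on all of these laws. We also show that whenever a bounded number of networks permits consistent recovery, two suffice.

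**Keywords:** Aldous–Hoover representation, Bahadur representation, Chernoff information, multiple networks, stochastic block model, weak regularity.

## 1. Introduction

Many studies record several networks on one set of units, such as trade in different products or brain connectivity in different subjects. The edges of such a network are seldom independent. A shock can move all the edges in a block, a node can be unusually active on one occasion, and ties tend to close triangles. This dependence can hide the communities, and it can also be the only trace of them.

Earlier theory falls into three groups. The first assumes that edges are independent given the memberships, as in the stochastic block model (SBM) [13]. Sharp thresholds and error exponents are known for one network [1, 2, 11] and for several [18], and consistency is known when the block probabilities vary across networks [15].

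The second group adds a specified random effect to each network [19]. The closest sharp result to ours is due to Chen, Liu and Ma [8]. They find the minimax exponent when each network is a two-block SBM whose labels are flipped with a small probability.

The third group models edge dependence directly. Schweinberger [20] studies exponential families with dependence inside blocks. Yuan and Qu [22], whose paper is our starting point, show that within-community correlation can identify communities when the means cannot. They maximize a truncated Bahadur expansion [7], assume that higher-order correlations are sparse, and start their algorithm near the truth. They leave between-community dependence as an open problem. Shi, Zhang, Wang and Wang [21] allow such dependence in a probit model and prove consistency of a pairwise likelihood estimator. These papers give sufficient conditions for recovery, but not the optimal constant.

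In this paper we ask how many networks are needed when the dependence is not specified, and what it costs not to know it. We keep the symmetry of the SBM, that nodes in a community are stochastically equivalent, and drop its independence assumption. For a fixed law that is consistent under adding nodes, and for diverging degrees, we prove the following.

1. **Sharp thresholds.** Let $M\to\infty$. If $0<C<\infty$, the threshold for exact recovery is $M=(\log N)/C$, whatever the density. If $D>0$ and a compactness condition holds, it is $M=(\log N)/(dD)$. In both cases one polynomial-time algorithm, with no knowledge of the model, attains the threshold and error exponent of an oracle (Theorems 5.1 and 5.2).
2. **Few networks.** Either two networks suffice for consistency, or no bounded number suffices even for the oracle (Theorem 5.3).
3. **The limit of adaptation.** When $C=\infty$, $\varepsilon\log N$ networks suffice for every $\varepsilon>0$. No estimator can replace this by a sequence $o(\log N)$ for all such laws (Theorem 5.4).

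The upper bound in terms of $C$ also holds without consistency under adding nodes, provided that the laws of finite subgraphs converge (Theorem 5.5). A Bahadur likelihood truncated at a fixed order cannot give such results (Proposition 3.1).

The main step is to compress each network, without using any labels, into a coloring of its nodes that retains the optimal error exponent. The problem then becomes a latent class model [4, 12, 17]. We borrow several tools. The coloring uses weak regularity partitions [10], whose link to the rows of a graphon is due to Lovász and Szegedy [16]. Degree profiles and the divergence $\Delta_s$ below come from Abbe and Sandon [2]. Products of moments across independent views appear in [6], and likelihood refinement of a rough estimate in [2, 8, 11].

Section 2 sets up the model, Section 3 defines $C$ and $D$, and Section 4 gives the algorithm. Section 5 states the theorems, Section 6 works out examples, and Section 7 discusses limitations. The proofs are in the Appendix.

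## 2. Background and Notation

The labels $z_1,\dots,z_N\in[K]$, $K\ge 2$, are independent with law $\alpha$, where $\alpha_{\min}=\min_q\alpha_q>0$. Given $z$, the symmetric adjacency matrices $Y^1,\dots,Y^M$ are independent and identically distributed, with zero diagonals.

Let $\Omega=[K]\times[0,1]$ and $\mu=\alpha\otimes\mathrm{Leb}$. A *kernel* is a measurable function $W_\xi(x,y)\in[0,1]$ of $\xi\in[0,1]$ and $x,y\in\Omega$ that is symmetric in $x$ and $y$. Let $\xi_m$ and $U_i^m$ be independent uniform variables and put $x_i^m=(z_i,U_i^m)$. Given all of these, the edges are independent and

$$
Y^m_{ij}\sim\mathrm{Bern}\Big(\frac dN\,W_{\xi_m}(x_i^m,x_j^m)\Big),\qquad 0<d\le N. \tag{2.1}
$$

The variables $\xi_m$ and $U_i^m$ are drawn afresh for each network, so the edges are dependent given $z$.

With $d=N$, (2.1) is the general form of a model with two properties:

- renaming the nodes, together with their labels, does not change the law;
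- deleting a node gives the model on the remaining nodes.

Indeed, with random labels the infinite array $(z_i,z_j,Y_{ij})$ is then jointly exchangeable. The Aldous–Hoover theorem [3; 14, Chapter 7] gives independent uniform variables $\xi,V_1,V_2,\dots$ such that $z_i=g(\xi,V_i)$ and the edges are conditionally independent with probabilities $W'(\xi,V_i,V_j)$. By the law of large numbers, $\{v:g(\xi,v)=q\}$ has measure $\alpha_q$ almost surely. Parametrizing each such set by $[0,1]$ gives (2.1). The case $d<N$ keeps each edge with probability $d/N$.

The loss of an estimate $\hat z\in[K]^N$ is

$$
\ell(\hat z,z)=\min_{\pi}\frac1N\#\{i:\pi(\hat z_i)\ne z_i\},
$$

where $\pi$ runs over the permutations of $[K]$. An estimate with more than $K$ labels has loss one. *Exact recovery* means $\ell=0$, and *consistency* means $\ell\to0$ in probability. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one.

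## 3. Methodology

### 3.1. The limits of a truncated likelihood

The Bahadur expansion of order $r$ uses the joint moments of at most $r$ edges. No fixed order is enough for (2.1).

**Proposition 3.1.** *For every $r$ there is a kernel with $K=2$ and nonnegatively correlated edges for which the joint law of any $r$ edges is the same for all $z$. Its Bahadur likelihood of order $r$ is therefore constant in $z$. Yet for $d=N$, Algorithm 1 below achieves exact recovery whp for any $M\to\infty$.*

### 3.2. Profiles and two information numbers

We work instead with the whole connection pattern of a node. Given $\xi$, the *profile* of $x\in\Omega$ is the function $w_x=W_\xi(x,\cdot)$. It lies in $\mathcal G=\{g\in L^1(\mu):0\le g\le1\}$. Let $\nu_q^\xi$ be the law of $w_{(q,U)}$ for uniform $U$, and let $\mathcal S_q^\xi\subset\mathcal G$ be its support.

For $0<s<1$, finite measures $P,Q$ and profiles $g,h$, put

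$$
H_s(P,Q)=\int(dP)^s(dQ)^{1-s},\qquad
\Delta_s(g,h)=\int\{sg+(1-s)h-g^sh^{1-s}\}\,d\mu .
$$

Define

$$
C=\min_{q\ne l}\ \sup_{0<s<1}\ E_\xi\big[-\log H_s(\nu_q^\xi,\nu_l^\xi)\big],\qquad
D=\min_{q\ne l}\ \sup_{0<s<1}\ E_\xi\inf_{g\in\mathcal S_q^\xi,\ h\in\mathcal S_l^\xi}\Delta_s(g,h). \tag{3.1}
$$

The two numbers measure two sources of error. A node may draw profiles that are typical of another community, and $C$ is the cost per network of this event. Its edges may also misrepresent its profiles, and $dD$ is the cost of that. If $D>0$, then $C=\infty$.

The network depends on the labels only through the profiles (Lemma 1). If $C=0$, two communities have the same profile law for almost every $\xi$, and moving a node from one to the other does not change the law of the data. So $C>0$ is necessary for identifiability.

## 4. Algorithm and Implementation

### 4.1. Algorithm

For a matrix $A$, write $A(S,S')$ for the sum of its entries over $S\times S'$. For a partition $\mathcal P$, write $A_{\mathcal P}$ for $A$ averaged over the blocks of $\mathcal P\times\mathcal P$. Alon and Naor [5] give a deterministic polynomial-time procedure that finds $S,S'$ with $|A(S,S')|$ at least $c_0$ times its maximum, for an absolute constant $c_0\in(0,1]$.

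Put $n=\min(M,N)$ and $L_k=2^k\{1+k(k8^k+1)^{4^k}\}$. Let $k\ge2$ be the largest integer with $L_k\le\log n$, and take $k=2$ if there is none.

**Algorithm 1.**

**Step 1 (color each network separately).** Put the nodes in a fresh uniformly random order, and do the rest of this step in that order. Call the first $k$ nodes *anchors*, and split all the nodes into $k$ *folds* of nearly equal size. Let $\hat d$ be one plus the average degree.

For each fold $t$, let $V_t$ be its complement and $A$ the adjacency matrix on $V_t$. Start from $\mathcal P_0=\{V_t\}$. For $a=0,\dots,k-1$, apply the Alon–Naor procedure to $A-A_{\mathcal P_a}$, and split $\mathcal P_a$ by the two sets found to get $\mathcal P_{a+1}$. The at most $4^k$ parts of $\mathcal P_k$ are the *cells* for fold $t$.

The color $\chi_m(i)$ of a node $i$ in fold $t$ has two parts:

- its adjacencies to the anchors;
- the index $t$ and the integers $\lfloor 8^k\,Y^m(\{i\},B)/\hat d\rfloor$ for all cells $B$.

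If the degree of $i$ exceeds $k\hat d$, the second part is replaced by a star. There are at most $L_k$ colors.

**Step 2 (initialize).** Let $\Pi_m$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on the color classes of network $m$. Let $\Pi'$ and $\Pi''$ be the averages of $\Pi_m$ over $m\le M/2$ and over $m>M/2$. Represent node $i$ by the $i$th row $v_i$ of $\sqrt N\,\Pi'\Pi''$, and put $\tau=n^{-1/10}$.

Among the nodes farther than $6\tau$ from all earlier centers, choose as the next center one whose ball of radius $2\tau$ contains the most nodes. Stop when no such ball contains $n^{-1/4}N$ nodes. Assign each node to its nearest center, and call the result $z^{(0)}$.

**Step 3 (refine).** For $t=0,1,\dots$, as long as $\eta_t=2^{-t}n^{-1/4}\ge1/N$, do the following. Let $\hat p_q^m$ be the distribution of the colors of network $m$ in class $q$ of $z^{(t)}$, taken to be zero if the class is empty. Propose

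$$
\tilde z_i=\arg\max_q\prod_{m=1}^M\big\{\hat p_q^m(\chi_m(i))+\sqrt{\eta_t}\big\}.
$$

Set $z^{(t+1)}=\tilde z$ if this changes at most $2\eta_tN$ labels, and $z^{(t+1)}=z^{(t)}$ otherwise. Output the last iterate $\hat z$.

### 4.2. Computation

The running time is polynomial in $M$ and $N$. The algorithm uses none of $W$, $\alpha$, $d$ and $K$, and it needs no starting value. The acceptance rule in Step 3 lets it run past the unknown optimal accuracy without harm. The tuning is chosen to keep the asymptotic proofs short and is not meant for small samples.

## 5. Theoretical Results

We use three conditions.

**(C1)** The networks follow (2.1) with $K$, $\alpha$ and $W$ fixed, and $d\to\infty$ at any rate.

**(C2)** $C>0$.

**(C3)** For almost every $\xi$, the supports $\mathcal S_q^\xi$ are compact.

Condition (C2) is identifiability. Condition (C3) is needed only for the upper bound in terms of $D$. It holds if $W_\xi$ has finite rank or is continuous on a compact latent space.

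### 5.1. Optimal error exponents and sharp thresholds

**Theorem 5.1.** *Assume (C1), (C2) and $M\to\infty$, and let $\hat z$ be the output of Algorithm 1.*

*(i) For every constant $0<C'<C$, whp $\ell(\hat z,z)\le e^{-MC'}$.*

*(ii) If (C3) also holds, then for every constant $0<D'<D$, whp $\ell(\hat z,z)\le e^{-MdD'}$.*

**Theorem 5.2.** *Assume (C1) and $M\to\infty$. Let $I=C'$ for a constant $C'>C$, or let $I=dD'$ for a constant $D'>D$. If $MI\le\log N$, then every estimator, even one that knows $W$, $\alpha$ and $d$, has $\ell>e^{-MI}$ whp.*

A loss below $1/N$ is zero, so the two theorems give the main result.

**Corollary (sharp thresholds).** *Assume (C1) and $M\to\infty$. Put $I^*=C$ if $0<C<\infty$, and $I^*=dD$ if $D>0$ and (C3) holds. Fix $\varepsilon>0$.*

- *If $MI^*\ge(1+\varepsilon)\log N$, Algorithm 1 achieves exact recovery whp.*
- *If $MI^*\le(1-\varepsilon)\log N$, every estimator fails at exact recovery whp, and Algorithm 1 has the optimal loss $\exp\{-(1+o_P(1))MI^*\}$.*

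In both regimes, not knowing the dependence costs nothing to first order. In the first regime the threshold does not involve $d$, so networks of degree $\log\log N$ are as informative as dense ones.

### 5.2. A bounded number of networks

Call $W$ *singular* if $\nu_1^\xi,\dots,\nu_K^\xi$ are mutually singular for almost every $\xi$.

**Theorem 5.3.** *Assume (C1).*

*(i) If $W$ is not singular, no estimator is consistent for any fixed $M$, even if it knows $W$.*

*(ii) For $M=2$ there is a polynomial-time estimator, given no parameters, that is consistent for every singular $W$.*

*(iii) For $M=1$ no estimator is consistent for every singular $W$.*

### 5.3. The limit of adaptation

The identifiable laws not covered by the Corollary have $C=\infty$. For these, Theorem 5.1(i) gives exact recovery whenever $M\ge\varepsilon\log N$ for some fixed $\varepsilon>0$. This guarantee cannot be improved in general, and the oracle can do far better.

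**Theorem 5.4.** *Let $d=N$, $\alpha=(1/2,1/2)$ and $M=o(\log N)$, and fix an estimator that does not depend on $W$. There are a kernel with $C=\infty$ satisfying (C3) and a subsequence of $N$ along which this estimator fails at exact recovery whp, while an estimator that knows $W$ succeeds whp from one network.*

### 5.4. Laws that are not consistent under adding nodes

Exponential random graph models usually change when a node is deleted. To cover them, take nonrandom labels whose proportions tend to $\alpha$. Let the networks be independent draws from any law $P_N$ that is invariant under label-preserving permutations.

We say that $P_N$ *converges to* $W$ if, for every finite list of labels, the law of the subgraph on distinct nodes with those labels converges to its law under (2.1) with $d=N$. By a diagonal argument and Section 2, every sequence $P_N$ has a subsequence that converges to some kernel.

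**Theorem 5.5.** *If $P_N$ converges to a kernel with $C>0$ and $M\to\infty$, then the conclusion of Theorem 5.1(i) holds.*

By Theorem 5.2, the exponent $C$ cannot be improved for all sequences with a given limit.

## 6. Examples

We take $K=2$ and $\alpha=(1/2,1/2)$ throughout, with $M,d\to\infty$.

**Exchangeable correlation.** Let $W=b$ between communities and $W=\theta_q$ within community $q$. Here $\theta_1,\theta_2$ are independent copies of a variable $\theta\in[0,1]$ that is not identically $b$, and they are redrawn for each network. Edges within a community are then equicorrelated, the leading case in [22]. The function $E\Delta_s$ is concave and symmetric about $s=1/2$, so $D=\frac12E(\sqrt\theta-\sqrt b)^2$. The threshold is

$$
Md\,E(\sqrt\theta-\sqrt b)^2=2\log N .
$$

For constant $\theta$ this is the classical formula [1, 18]. It remains valid when $E\theta=b$, where the means carry no signal.

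**Hubs.** Let $W(x_i,x_j)=\theta_i\theta_j$, with $\theta_i\sim F_{z_i}$ on $(0,1]$ redrawn for each network. Edges that share a node are correlated, within and between communities. The profile of a node determines $\theta_i$, so $C$ is the Chernoff information between $F_1$ and $F_2$.

**Flipped labels.** Flip each label with a fixed probability $\varepsilon\in(0,1/2)$ in each network, and then draw an assortative two-block SBM. Here $C=-\log\{2\sqrt{\varepsilon(1-\varepsilon)}\}$, the constant that appears in [8] as $\varepsilon\to0$. The means are informative, yet order $\log N$ networks are needed even when $d=N$.

## 7. Discussion

Under the symmetry of the SBM, the recovery thresholds in the Corollary are determined by the laws of the profiles, and they can be attained without modeling the dependence.

The results are asymptotic for a fixed kernel. They do not treat bounded degrees, a growing $K$, dependence across networks, or correlation patterns that single out particular nodes of a community, which [22] allows. Theorem 5.5 makes no use of correlations that vanish in the limit. The sharp exact recovery threshold for bounded $M$ and a general kernel remains open.

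## APPENDIX: NOTATION AND PROOFS

### A.1. Notation

Let $N_q$ be the size of community $q$ and $p_q^m$ the empirical distribution of $\chi_m$ on it. We drop $m$ when there is only one network, and we drop $\xi$ when it is fixed. We write $|P|$ for total mass.

We use four standard facts about $H_s$:

- $|P\wedge Q|\le H_s(P,Q)\le|P|^s|Q|^{1-s}$;
- it is monotone and subadditive in each argument;
- it does not decrease when the same map is applied to both measures;
- along an increasing sequence of $\sigma$-fields it converges to its value on the $\sigma$-field that they generate.

The function $\Delta_s$ is continuous on $\mathcal G^2$, takes values in $[0,1]$, and vanishes only on the diagonal.

For fixed $\xi$, let $\mathcal Tu(x)=\int W(x,y)u(y)\,d\mu(y)$. The points $x_i$ of one network are independent with law $\mu$, and a fold contains $O(N/k)$ nodes. If $k\to\infty$, Hoeffding's inequality and a union bound give, for each bounded $u$,

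$$
\max_t\max_i\Big|\frac1N\sum_{j\in V_t,\,j\ne i}W(x_i,x_j)u(x_j)-\mathcal Tu(x_i)\Big|\to0\quad\text{in probability.} \tag{A.1}
$$

### A.2. Lemmas

In Lemmas 1–4, $\xi$ is fixed. In Lemmas 2–4, we consider one network with $k,d\to\infty$, and we condition on the random order. Put $\mathcal S=\bigcup_q\mathcal S_q$.

**Lemma 1.** *(a) The set $\mathcal S$ lies in the $L^1$ closure of $\{\mathcal Tu:u\text{ bounded}\}$. (b) There is a measurable $\Phi$ with $W(x,y)=\Phi(w_x,w_y)$ almost everywhere.*

*Proof.* The spectral theorem gives $W(x,y)=\sum_a\lambda_a\phi_a(x)\phi_a(y)$ in $L^2$, with all $\lambda_a\ne0$. For almost every $x$, the profile $w_x$ therefore lies in the closed span of the functions $\phi_a=\mathcal T\phi_a/\lambda_a$. Bounded functions are dense in $L^2$, which proves (a). A subsequence of the partial sums converges almost everywhere, and $\phi_a(x)=\langle w_x,\phi_a\rangle/\lambda_a$. This proves (b). ∎

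For a bounded function $f$ on $\Omega$, let

$$
e_t(f)=\min_v\frac1N\sum_{j\in V_t}|f(x_j)-v_j|,
$$

where $v$ runs over the vectors that are constant on the cells for fold $t$. Call $f$ *resolved* if $\max_te_t(f)\to0$ in probability.

**Lemma 2.** *If $g,h\in\mathcal S$ and $\varphi$ is Lipschitz on $[0,1]^2$, then $\varphi(g,h)$ is resolved.*

*Proof.* Let $\mathbf W$ be the matrix $(W(x_i,x_j))$ with zero diagonal, and put $\|A\|_\square=N^{-2}\max_{S,S'}|A(S,S')|$. Bernstein's inequality and a union bound over the $4^N$ pairs of sets give

$$
\delta:=\|(N/d)Y-\mathbf W\|_\square=O_P(d^{-1/2}).
$$

Fix $t$ and restrict all matrices to $V_t$. Block averaging does not increase $\|\cdot\|_\square$. Hence the sets $S,S'$ found in round $a$ satisfy

$$
c_0\|\mathbf W-\mathbf W_{\mathcal P_a}\|_\square-4\delta
\le N^{-2}\big|(\mathbf W-\mathbf W_{\mathcal P_a})(S,S')\big|
\le N^{-1}\|\mathbf W_{\mathcal P_{a+1}}-\mathbf W_{\mathcal P_a}\|_F .
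$$

The second inequality holds because $S\times S'$ is a union of blocks of $\mathcal P_{a+1}$. The increments on the right are orthogonal, so the squares of the right sides sum to at most one. Thus some $a<k$ has

$$
\|\mathbf W-\mathbf W_{\mathcal P_a}\|_\square\le(k^{-1/2}+4\delta)/c_0,
$$

and this bound does not depend on $t$.

Let $|u|\le1$ and $\mathbf u=(u(x_j))_{j\in V_t}$. The vector $N^{-1}\mathbf W_{\mathcal P_a}\mathbf u$ is constant on cells, and

$$
N^{-2}\|(\mathbf W-\mathbf W_{\mathcal P_a})\mathbf u\|_1\le4\|\mathbf W-\mathbf W_{\mathcal P_a}\|_\square .
$$

With (A.1), this shows that $\mathcal Tu$ is resolved.

Since $e_t(f)\le e_t(f')+N^{-1}\sum_j|f-f'|(x_j)$, bounded $L^1$ limits of resolved functions are resolved. By Lemma 1(a), $g$ and $h$ are resolved. Clip their approximations to $[0,1]$ and apply $\varphi$. ∎

For $F\subset\mathcal G$, put $n_F(c)=N^{-1}\#\{i:w_{x_i}\in F,\ \chi(i)=c\}$. The next lemma supplies the upper bounds in both regimes.

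**Lemma 3.** *For nonempty compact $F,F'\subset\mathcal S$, $0<s<1$ and $\varepsilon>0$, whp*

$$
H_s(n_F,n_{F'})\le\exp\Big\{-d\Big(\min_{F\times F'}\Delta_s-\varepsilon\Big)\Big\}.
$$

*Proof.* If $W=0$ almost everywhere, the minimum is zero and the claim is trivial. Otherwise $\hat d/d\to\iint W>0$ in probability.

Choose $\beta>0$ with $\beta^s+\beta^{1-s}\le\varepsilon$, and put $b=\log(1+1/\beta)$. Cover $F$ and $F'$ by finitely many $L^1$ balls of radius $\varepsilon e^{-b}/2$, centered in $F$ and $F'$ respectively. By subadditivity, and since $d\to\infty$, it suffices to treat one pair of balls $G,G'$ with centers $g,h$.

Let $f=\log\{(g+\beta)/(h+\beta)\}$, so that $|f|\le b$, and put

$$
A=\int g\,(e^{(s-1)f}-1)\,d\mu,\qquad A'=\int h\,(e^{sf}-1)\,d\mu .
$$

We have $ge^{(s-1)f}\le g^sh^{1-s}+\beta^{1-s}$ and $he^{sf}\le g^sh^{1-s}+\beta^s$. Therefore

$$
sA+(1-s)A'\le-\Delta_s(g,h)+\varepsilon. \tag{A.2}
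$$

Let $\mathcal F_t$ be generated by all the points $x_i$ and the edges inside $V_t$. Choose an $\mathcal F_t$-measurable $v^t$ that attains $e_t(f)$ and has $|v^t_j|\le b$. For $i$ in fold $t$, put $T_i=\sum_{j\in V_t}Y_{ij}v_j^t$. These edges are independent given $\mathcal F_t$, so

$$
E(e^{\theta T_i}\mid\mathcal F_t)\le\exp\Big\{\frac dN\sum_{j\in V_t}W(x_i,x_j)(e^{\theta v_j^t}-1)\Big\}.
$$

Let $\mathcal E_t\in\mathcal F_t$ be the event that, for all $i$ in fold $t$ and $\theta\in\{s-1,s\}$, this exponent is at most

$$
d\Big\{\int w_{x_i}(e^{\theta f}-1)\,d\mu+\frac\varepsilon2\Big\}.
$$

By Lemma 2 and (A.1), $\bigcap_t\mathcal E_t$ holds whp. Replacing $w_{x_i}$ by the center of its ball changes the integral by at most $\varepsilon/2$. Apply Markov's inequality to the following sums, with each term multiplied by the indicator of its event $\mathcal E_t$. We get, whp,

$$
X:=\frac1N\sum_{i:\,w_{x_i}\in G}e^{(s-1)T_i}\le e^{d(A+2\varepsilon)},\qquad
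X':=\frac1N\sum_{i:\,w_{x_i}\in G'}e^{sT_i}\le e^{d(A'+2\varepsilon)}.
$$

Two nodes with the same unstarred color lie in the same fold. Their values of $T_i$ differ by at most $b4^k\hat d/8^k$, which is at most $\varepsilon d$ whp. Let $T_c$ be the value at one node of color $c$. By Hölder's inequality and (A.2), the unstarred colors contribute to $H_s(n_G,n_{G'})$ the amount

$$
\sum_c\big\{n_G(c)e^{(s-1)T_c}\big\}^s\big\{n_{G'}(c)e^{sT_c}\big\}^{1-s}
\le e^{\varepsilon d}X^sX'^{\,1-s}\le e^{-d\{\Delta_s(g,h)-4\varepsilon\}}.
$$

Finally, $Ee^{\deg(i)}\le e^{2d}$. So whp the fraction of starred nodes is at most $e^{3d-k\hat d}\le e^{-d}$, and this fraction bounds their contribution. Since $\Delta_s\le1$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma 4.** *Let $q\ne l$, $0<s<1$ and $\varepsilon>0$.*

*(a) Whp, $H_s(p_q,p_l)\le H_s(\nu_q,\nu_l)+\varepsilon$.*

*(b) If $\mathcal S_q$ and $\mathcal S_l$ are compact, then whp $H_s(p_q,p_l)\le\exp\{-d(\min_{\mathcal S_q\times\mathcal S_l}\Delta_s-\varepsilon)\}$.*

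*Proof.* Part (b) follows from Lemma 3, since $p_q\le(N/N_q)\,n_{\mathcal S_q}$.

For (a), choose a finite Borel partition $B_1,\dots,B_J$ of $\mathcal S$ with

$$
\sum_j\nu_q(B_j)^s\nu_l(B_j)^{1-s}\le H_s(\nu_q,\nu_l)+\varepsilon .
$$

The space $\mathcal G$ is Polish, so there are compact sets $F_j\subset B_j$ whose union has mass at least $1-\varepsilon$ under both measures. Write $p_q=\sum_{j=0}^Jp_{qj}$, where $p_{qj}$ counts the nodes with profile in $F_j$ and $p_{q0}$ counts the rest. Do the same for $p_l$. Then

$$
H_s(p_q,p_l)\le\sum_{j\ge1}|p_{qj}|^s|p_{lj}|^{1-s}+\sum_{\substack{j,j'\ge1\\ j\ne j'}}H_s(p_{qj},p_{lj'})+|p_{q0}|^s+|p_{l0}|^{1-s}.
$$

The middle sum tends to zero by Lemma 3, because $\Delta_s$ has a positive minimum on a product of disjoint compact sets. By the law of large numbers, the other terms total at most $H_s(\nu_q,\nu_l)+\varepsilon+\varepsilon^s+\varepsilon^{1-s}+o_P(1)$. Since $\varepsilon$ is arbitrary, (a) follows. ∎

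The next lemma concerns Steps 2 and 3 only and does not use (2.1).

**Lemma 5.** *Suppose that $M\to\infty$ and $N_q/N\to\alpha_q$ in probability. Suppose that, given $z$, the colorings are independent and identically distributed, use at most $L\le\log n$ colors, and have a law invariant under label-preserving permutations. Let $I=I_N>0$ be bounded away from zero. Assume there are constants $\gamma,R>0$, and for each $q\ne l$ a constant $s\in(0,1)$, such that whp*

$$
E\big[\min\{-\log H_s(p_q,p_l),\,RI\}\,\big|\,z\big]\ge(1+2\gamma)I. \tag{A.3}
$$

*Then whp Step 2 finds $K$ centers and $\ell(\hat z,z)\le5e^{-MI}$.*

*Proof.* Condition on a $z$ that satisfies (A.3) and has all $N_q\ge\alpha_qN/2$. For a given pair $q\ne l$, put $h_m=-\log H_s(p_q^m,p_l^m)\ge0$.

*The embedding.* Let $P$ be the projection onto the vectors that are constant on communities, and let $Q$ be the complementary projection. The matrix $E\Pi_m$ commutes with every label-preserving permutation, and hence with their average $P$. So $\Lambda=E(\Pi_m)P$ is positive semidefinite and constant on blocks. Since $\|\Pi_mP\|_F^2\le K$, independence gives

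$$
E\|\Pi'P-\Lambda\|_F^2+E\|P\Pi''-\Lambda\|_F^2=O(1/M).
$$

By symmetry, $\Gamma=E(Q\Pi_mQ)$ is block diagonal, and its $q$th block is a multiple of a projection of rank $N_q-1$. Its trace is at most $L$. Hence for $m\ne m'$,

$$
E\|\Pi_mQ\Pi_{m'}\|_F^2=\operatorname{tr}\Gamma^2=O(L^2/N).
$$

Writing $\Pi'\Pi''=(\Pi'P)(P\Pi'')+\Pi'Q\Pi''$, we conclude that $\|\Pi'\Pi''-\Lambda^2\|_F^2\le n^{-1/2}$ whp.

The rows of $\sqrt N\Lambda^2$ take one value $v_q^*$ on each community. We show that these values are separated. Put $u=\sqrt N(\mathbf 1_q/N_q-\mathbf 1_l/N_l)$, where $\mathbf 1_q$ is the indicator of community $q$. Then $\|u\|=O(1)$ and $v_q^*-v_l^*=\Lambda^2u$. By the Cauchy–Schwarz inequality,

$$
u^\top\Pi_mu=\sum_c\frac{N\{p_q^m(c)-p_l^m(c)\}^2}{\#\{i:\chi_m(i)=c\}}\ge\|p_q^m-p_l^m\|_1^2\ge4(1-e^{-h_m})^2 .
$$

By (A.3), $h_m\ge I$ with probability at least $2\gamma/R$. So $u^\top\Lambda u$ is bounded below. It follows that $\|\Lambda^2u\|\ge(u^\top\Lambda u)^2/\|u\|^3\ge c_1$ for a constant $c_1>0$.

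*The centers.* Call node $i$ *accurate* if $\|v_i-v^*_{z_i}\|\le\tau$. At most $n^{-3/10}N$ nodes are not accurate. The ball around each chosen center therefore contains an accurate node, so the center is within $3\tau$ of some $v_q^*$. Centers are more than $6\tau$ apart, so no two belong to the same $q$.

While a community has no center, each of its accurate nodes is eligible, because $c_1>10\tau$. The ball around such a node contains all the accurate nodes of that community. Thus exactly $K$ centers are chosen, and all accurate nodes are assigned correctly. After renaming the classes, $z^{(0)}$ has at most $\eta_0N$ errors.

*One refinement.* Suppose that $z^{(t)}$ has at most $\eta_tN$ errors. Then $|\hat p_q^m(c)-p_q^m(c)|\le B\eta_t$ for all $m,q,c$ and a constant $B$. Each factor in Step 3 is therefore within a factor $1\pm B\sqrt{\eta_t}$ of $f_q^m=p_q^m+\sqrt{\eta_t}$. A node $i$ in community $q$ can receive a wrong proposal only if, for some $l\ne q$,

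$$
\prod_m\frac{f_l^m(\chi_m(i))}{f_q^m(\chi_m(i))}\ge e^{-3B\sqrt{\eta_t}M}. \tag{A.4}
$$

Call such a node *$t$-bad*. This definition does not involve the iterates, so reusing the data causes no difficulty.

Now condition also on all the $p_q^m$. By (A.3) and Chebyshev's inequality, we may assume that $\sum_m\min(h_m,RI)\ge(1+\gamma)MI$ for every pair. By invariance, the colors $\chi_m(i)$ are independent over $m$ with laws $p_q^m$. Markov's inequality with exponent $1-s$ bounds the probability of (A.4) by

$$
e^{o(M)}\prod_m\sum_cp_q^m(c)^sf_l^m(c)^{1-s}\le e^{o(M)}\prod_m\big(e^{-h_m}+L\eta_t^{(1-s)/2}\big),
$$

where $o(M)$ is uniform in $t$.

Put $\kappa=(1-s)/8$ and $y=\log(1/\eta_t)$. For large $n$ we have $L\eta_t^{(1-s)/2}\le\eta_t^{2\kappa}$, so each factor is at most $(1+\eta_t^\kappa)e^{-\min(h_m,\kappa y)}$. Moreover,

$$
\sum_m\min(h_m,\kappa y)\ge\min\Big(1,\frac{\kappa y}{RI}\Big)\sum_m\min(h_m,RI)\ge(1+\gamma)M\min(I,\kappa y/R).
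$$

The probability of (A.4) is thus at most $\exp\{-(1+\gamma/2)M\min(I,\kappa y/R)\}$. If $\eta_t\ge e^{-MI}$ and $M\ge R/\kappa$, this is at most $\eta_t^{1+\gamma/2}$.

*Iteration.* For such $t$, the probability of more than $\eta_{t+1}N$ $t$-bad nodes is at most $2K\eta_t^{\gamma/2}$. These bounds sum to $o(1)$. Let $T$ be the first index with $\eta_T<\max(e^{-MI},1/N)$. By induction, whp each proposal before time $T$ has at most $\eta_{t+1}N$ errors and is accepted.

If $\eta_T<1/N$, the algorithm stops with no errors. Otherwise, the later rounds change at most $4\eta_TN$ labels in total, and the final loss is at most $5\eta_T\le5e^{-MI}$. ∎

The last two lemmas are used for the lower bounds.

**Lemma 6.** *Let $\psi$ be a random nonnegative, concave, differentiable function on $(0,1)$ with $\sup_sE\psi(s)\le A<\infty$. For every $\varepsilon>0$ there is an $s$ at which $E\{\psi(s)+(1-s)\psi'(s)\}$ and $E\{\psi(s)-s\psi'(s)\}$ are both at most $A+\varepsilon$.*

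*Proof.* Nonnegativity and concavity give $|\psi'(s)|\le\psi(s)/\min(s,1-s)$. So $E\psi'$ is finite, nonincreasing and continuous. If it has a zero, take that $s$. If it is positive throughout, take $s$ near $1$, where $(1-s)E\psi'(s)\le(1-s)E\psi'(1/2)\le\varepsilon$. The negative case is symmetric. ∎

**Lemma 7.** *Let $\mathcal F$ be a $\sigma$-field and $S$ an $\mathcal F$-measurable set of nodes. Suppose that, given $\mathcal F$, the pairs $(z_i,O_i)$, $i\in S$, are independent with $z_i\sim\alpha$ and $O_i\sim P_{z_i}$. Suppose also that the networks are independent of $(z_i)_{i\in S}$ given $\mathcal F$ and all the $O_i$. For $q\ne l$, put $\beta=\alpha_{\min}|S|\,|P_q\wedge P_l|$. Then every estimator satisfies*

$$
P(N\ell\le\beta/2\mid\mathcal F)\le K!\,e^{-\beta/8}.
$$

*Proof.* Fix a permutation of the labels. Given $\mathcal F$, the $O_i$ and the estimate, the errors on $S$ are independent. The $i$th has probability at least $1-\max_aP(z_i=a\mid O_i,\mathcal F)$. Given $\mathcal F$, these lower bounds are independent, with mean at least $\alpha_{\min}|P_q\wedge P_l|$. So the number of errors dominates a binomial variable with mean $\beta$. Apply the Chernoff bound and sum over permutations. ∎

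We also use the usual change of measure. If a probability measure $Q$ is absolutely continuous with respect to $P$ and $P'$, then

$$
|P\wedge P'|\ge e^{-y}\,Q\Big(\log\frac{dQ}{dP}\le y,\ \log\frac{dQ}{dP'}\le y\Big). \tag{A.5}
$$

### A.3. Proof of Theorem 5.1

Because of the random order in Step 1, the colorings have the independence and invariance required in Lemma 5. Also $k\to\infty$.

For (i), take a constant $I\in(C',C)$ and put $\varphi(\xi)=-I^{-1}\log H_s(\nu_q^\xi,\nu_l^\xi)$. For (ii), take $I=dD''$ with $D''\in(D',D)$ and put $\varphi(\xi)=\min_{\mathcal S_q^\xi\times\mathcal S_l^\xi}\Delta_s/D''$. By (3.1) and monotone convergence, we can choose $R$, $\gamma$ and an $s$ for each pair so that $E\min(\varphi,R)>1+2\gamma$.

Let $h=-\log H_s(p_q,p_l)$. Lemma 4, applied for each $\xi$, and bounded convergence give

$$
E\big\{\min(\varphi(\xi),R)-\min(h/I,R)\big\}_+\to0 .
$$

The conditional expectation of the same quantity given $z$ then tends to zero in probability. Since $\xi$ is independent of $z$, (A.3) holds whp. Lemma 5 gives $\ell\le5e^{-MI}$ whp, and the slack in the choice of $I$ absorbs the factor $5$. ∎

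### A.4. Proof of Theorem 5.2

**The bound in terms of $C$.** Let $q,l$ attain the minimum that defines $C$, and choose $\varepsilon>0$ with $C+3\varepsilon<C'$. By Lemma 1(b), Lemma 7 applies with $\mathcal F=\sigma(\xi_1,\dots,\xi_M)$, $S=[N]$, and $O_i$ the $M$ profiles of node $i$. Here $P_q=\bigotimes_m\nu_q^{\xi_m}$.

Put $\psi(s)=-\log H_s(\nu_q^\xi,\nu_l^\xi)$, which is finite almost surely. Let $Q^\xi$ be the probability measure proportional to $(d\nu_q^\xi)^s(d\nu_l^\xi)^{1-s}$. Differentiation gives

$$
\mathrm{KL}(Q^\xi\|\nu_q^\xi)=\psi+(1-s)\psi',\qquad\mathrm{KL}(Q^\xi\|\nu_l^\xi)=\psi-s\psi'.
$$

Choose $s$ by Lemma 6, and draw the $m$th profile from $Q^{\xi_m}$. Each log-likelihood ratio in (A.5) is then a sum of $M$ independent and identically distributed integrable terms with mean at most $C+\varepsilon$. By the law of large numbers, whp

$$
|P_q\wedge P_l|\ge\tfrac12e^{-M(C+2\varepsilon)}.
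$$

Since $MC'\le\log N$, we have $\beta\to\infty$ and $\beta/2>Ne^{-MC'}$ whp. Lemma 7 completes the proof.

**The bound in terms of $D$.** Let $q,l$ attain the minimum that defines $D$, and choose $\varepsilon>0$ with $D+6\varepsilon<D'$. Note that $Md=O(\log N)$.

*Decoupling.* Let $S_0$ consist of the first $\lfloor N/(Md)^2\rfloor$ nodes. Generate each edge inside $S_0$ by first marking the pair with probability $d/N$ and then keeping it with probability $W$. Let $S$ be the set of nodes in $S_0$ that belong to no marked pair in any network. A node of $S_0$ fails to be in $S$ with probability at most $1/(Md)$, so $|S|\ge|S_0|/2$ whp.

Let $\mathcal F$ contain the $\xi_m$, the marks, the points $x_j^m$ for $j\notin S$, and all edges that avoid $S$. Let $O_i$ be the edges from $i$ to the complement of $S_0$ in all the networks. Lemma 7 applies. The law $P_q$ is the mixture of

$$
P_{\mathbf g}=\bigotimes_{m}\bigotimes_{j\notin S_0}\mathrm{Bern}\big((d/N)\,g_m(x_j^m)\big)
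$$

over $g_m=W_{\xi_m}((q,U_m),\cdot)$, with the $U_m$ independent and uniform. The same holds for $P_l$.

*A least favorable pair.* Given $\xi$, draw $J$ independent pairs of uniform variables. They give profile pairs $(g^{(a)},h^{(a)})$, $a\le J$, with law $\nu_q^\xi\otimes\nu_l^\xi$. Extend $\Delta_s$ to $s\in[0,1]$ by continuity in $s$, and put

$$
\varphi_J(s)=E\min_{a\le J}\Delta_s(g^{(a)},h^{(a)}).
$$

The functions $\varphi_J$ are continuous and concave, and they decrease in $J$. An infinite sample is dense in the product of the supports, so the limit is at most $D$ on $(0,1)$. By concavity it is at most $D$ at the endpoints too. Dini's theorem, applied to $(\varphi_J-D)_+$, gives a fixed $J$ with $\max_s\varphi_J\le D+\varepsilon$.

Consider randomized rules that see $\xi$ and the $J$ pairs and select one pair $(g,h)$. The payoff $E\Delta_s(g,h)$ is affine in the rule, and it is concave and continuous in $s$ on a compact interval. The minimax theorem [9] therefore allows us to exchange the infimum over rules and the maximum over $s$. We obtain a rule with

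$$
\max_sE\Delta_s(g,h)\le D+2\varepsilon.
$$

Apply this rule independently for each $m$, using no information other than $\xi_m$ and the new pairs. Each selected uniform variable has conditional density at most $J$. Hence $P_q\ge J^{-M}E(P_{\mathbf g}\mid\mathcal F)$ and $P_l\ge J^{-M}E(P_{\mathbf h}\mid\mathcal F)$, which gives

$$
|P_q\wedge P_l|\ge J^{-M}E\big(|P_{\mathbf g}\wedge P_{\mathbf h}|\ \big|\ \mathcal F\big). \tag{A.6}
$$

*Tilting.* Choose $s$ by Lemma 6 for $\psi(s)=\Delta_s(g,h)$. Put $f_m=g_m^sh_m^{1-s}$ and $Q=P_{\mathbf f}$, and draw the edges from $Q$. Let $Z_m$ be the contribution of network $m$ to $\log(dQ/dP_{\mathbf g})$.

Given $(\xi_m,g_m,h_m)$, the variable $Z_m$ is a sum of $(1-o(1))N$ independent and identically distributed terms. Each has second moment $O(d/N)$, because $f_m\log^2(f_m/g_m)$ is bounded by a constant that depends only on $s$. Computing the mean and using $d/N\to0$, we find that

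$$
\frac{Z_m}d-\int\Big(f_m\log\frac{f_m}{g_m}-f_m+g_m\Big)d\mu\to0
$$

in $L^2$, uniformly in $m$.

These integrals are bounded, independent and identically distributed, each with the law of $\psi+(1-s)\psi'$. So whp $\log(dQ/dP_{\mathbf g})\le Md(D+4\varepsilon)$. The same holds for $P_{\mathbf h}$, with $\psi-s\psi'$ in place of $\psi+(1-s)\psi'$.

Both $J^{-M}$ and $(Md)^{-2}$ are $e^{-o(Md)}$. Thus (A.5) and (A.6) give $\beta\ge Ne^{-Md(D+5\varepsilon)}$ whp. This tends to infinity and eventually exceeds $2Ne^{-MdD'}$, so Lemma 7 completes the proof. ∎

### A.5. Proof of Theorem 5.3

(i) Apply Lemma 7 as in the first part of Section A.4. For some $q\ne l$, the variable $|P_q\wedge P_l|$ is positive with positive probability, and it does not depend on $N$. So $\ell$ does not tend to zero in probability.

(ii) Run Step 1 with $n=N$. Lemma 4(a) gives $H_{1/2}(p_q^m,p_l^m)\to0$ in probability for all $q\ne l$. Let $N_q(c)$ count the nodes of community $q$ with color $c$, and put $N(c)=\sum_qN_q(c)$. With $P$ and $Q$ as in Lemma 5,

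$$
\|\Pi_mP-P\|_F^2=\sum_{q\ne l}\sum_c\frac{N_q(c)N_l(c)}{N_q\,N(c)}\le\sum_{q\ne l}\sqrt{\frac{N_l}{N_q}}\,H_{1/2}(p_q^m,p_l^m)\to0 .
$$

As in that lemma, $\|\Pi_1Q\Pi_2\|_F\to0$. Therefore $\|\Pi_1\Pi_2-P\|_F\to0$ in probability, and the integer $\hat K$ nearest to $\|\Pi_1\Pi_2\|_F^2$ equals $K$ whp.

Distinct rows of $\sqrt NP$ are at least $2$ apart. Run Step 2 with $\tau=1/10$, stopping instead after $\hat K$ centers. Only $o_P(N)$ nodes are not accurate. While some community has no center, the largest eligible ball contains a positive fraction of the nodes, and hence an accurate node. The argument in Lemma 5 now shows that all accurate nodes are assigned correctly.

(iii) Take an assortative SBM with four equally likely blocks. Group the blocks as $\{1,2\},\{3,4\}$ or as $\{1,3\},\{2,4\}$, and let $U_i$ choose the block within the community. Both kernels are singular. They can be coupled to give the same network, while the loss between their two label vectors tends to $1/2$. ∎

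### A.6. Proof of Theorem 5.4

*The kernel.* The kernel does not depend on $\xi$. In each network, a node of community 1 is a *probe* of kind 1, 2 or 3, with probability $1/6$ each. A node of community 2 is likewise a probe of kind 4, 5 or 6. Otherwise the node is *ordinary* and carries a point $\theta\in[0,1]^6$. The edge probability is:

- $ab/36$ between probes of kinds $a$ and $b$;
- $\theta_a/100$ between a probe of kind $a$ and an ordinary node;
- zero between ordinary nodes.

We choose integers $N^{(j)}$, weights $\lambda_j$ and disjoint finite sets $\Theta_j\subset[0,1]^6$ inductively. For $j\ge2$ put $\lambda_j=(N^{(j-1)})^{-2}$, and let $\lambda_1$ make the weights sum to one. Take $N=N^{(j)}$ so large that:

- for $j\ge2$, $N\ge2N^{(j-1)}$ and $N(\lambda_j/2)^M\ge j$, which is possible because $M=o(\log N)$;
- there is a set $\Theta_j$ of $2\lceil N^{2.1}\rceil$ points with $\Theta_1\cup\dots\cup\Theta_j$ separated by $N^{-0.4}$, which is possible because a grid of that mesh has about $N^{2.4}$ points.

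Split each $\Theta_j$ into two halves, one for each community. An ordinary node picks level $j$ with probability $\lambda_j$ and then a uniform point of its own half. The profile laws are mutually singular and the kernel has finite rank. So $C=\infty$ and (C3) holds.

*The oracle.* At $N=N^{(j)}$, whp no node of the first network has level above $j$. After division by $N$, the degree of a probe of kind $a$ lies within $o(1)$ of $[7a/144,\,7a/144+1/200]$. The degree of an ordinary node is at most $1/200+o(1)$ on the same scale. So whp the degrees identify all probes and their kinds.

The edges to the probes then estimate every $\theta$ to within $O(\sqrt{\log N/N})$. This determines $\theta$, and the known split determines the label.

*The given estimator.* Choose the splits independently and uniformly at random. At $N=N^{(j)}$, drawing the level-$j$ points without replacement changes the joint law by at most $(NM)^2/N^{2.1}\to0$ in total variation. After this change, these points form a uniform sequence of distinct elements of $\Theta_j$, whatever the labels are.

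Consider the nodes that are at level $j$ in all $M$ networks. Their labels are fair coin flips, independent of the data and of the other labels. Their number is binomial with mean at least $j$. So the probability of exact recovery, averaged over the splits, tends to zero. Along a further subsequence it tends to zero for almost every choice of splits, and we fix one such choice. ∎

### A.7. Proof of Theorem 5.5

It suffices to verify (A.3) for a constant $I\in(C',C)$. Let $p_q^{(r)}$ be the empirical law, in community $q$, of the adjacencies to the first $r$ anchors. For $k\ge r$ the color determines these adjacencies, so $H_s(p_q,p_l)\le H_s(p_q^{(r)},p_l^{(r)})$.

Let $x_1,x_2,\dots$ be independent with law $\mu$. Given these points and $\xi$, draw a uniform $U$ and then independent $y_j\sim\mathrm{Bern}(W_\xi((q,U),x_j))$. Let $\sigma_q^{(r)}$ be the conditional law of $(y_j)_{j\le r}$ given $\xi$ and the points.

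Up to $O(1/N)$, each joint moment of the entries of $(p_q^{(r)})_q$ is the probability of an event on a bounded number of randomly chosen distinct nodes. By assumption it converges to the same moment of $(\sigma_q^{(r)})_q$. These arrays are bounded, so $(p_q^{(r)})_q$ converges in distribution to $(\sigma_q^{(r)})_q$.

For almost every $\xi$ and $(x_j)$, the infinite sequence $y$ determines the profile. Indeed,

$$
\frac1r\sum_{j\le r}y_ju(x_j)\to\int w_{(q,U)}\,u\,d\mu
$$

almost surely, for all $u$ in a countable determining family of bounded functions. Hence $H_s(\sigma_q^{(r)},\sigma_l^{(r)})$ decreases, as $r\to\infty$, to a limit that is at most $H_s(\nu_q^\xi,\nu_l^\xi)$.

By monotone convergence we can choose $r$, $R$, $\gamma$ and an $s$ for each pair so that

$$
E\min\{-\log H_s(\sigma_q^{(r)},\sigma_l^{(r)}),\,RI\}>(1+2\gamma)I .
$$

The integrand is a bounded continuous function of the two distributions, so (A.3) holds for large $N$. ∎

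### A.8. Proof of Proposition 3.1

Let $X$ be $\mathrm{Binomial}(r+1,1/2)$, conditioned to be even in community 1 and odd in community 2. Put $\theta=(1+X)/(r+2)$ and $W(x_i,x_j)=\theta_i\theta_j$.

We have $\sum_x(-1)^x\binom{r+1}x f(x)=0$ for every polynomial $f$ of degree at most $r$. So the first $r$ moments of $\theta$ agree in the two communities. For a set $A$ of at most $r$ edges,

$$
E\Big(\prod_{e\in A}Y_e\,\Big|\,z\Big)=(d/N)^{|A|}\prod_iE\big(\theta_i^{\deg_A(i)}\,\big|\,z_i\big),
$$

which does not depend on $z$. These moments determine the joint law of any $r$ edges. The correlations are nonnegative because $E\theta^2\ge(E\theta)^2$.

The two supports are finite and disjoint, so $D>0$ and (C3) holds. The Corollary gives exact recovery for $d=N$ and any $M\to\infty$. ∎
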